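# On the Sample Complexity of Learning under Geometric Stability Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Stability to small deformations is a standard prior on functions of images. Existing generalization bounds combine it with smoothness, and their rates remain cursed by dimension. We show that on a two-dimensional grid the prior suffices by itself. Consider images with $d$ exchangeable pixels over a fixed alphabet, and any bounded target that changes by at most $\eta$ in $L^2$ under each permutation that discretizes a deformation of size $\delta$. For $C\eta\le\varepsilon\le c\min(1,\eta/\delta)$, the minimax sample complexity at accuracy $\varepsilon$ is $d^{\Theta(\eta^2/\delta^2\varepsilon^2)}$ as $d\to\infty$. No smoothness, locality or hierarchy is assumed. The proof shows that small deformations have a spectral gap of order $\delta^2$ in all representations of the symmetric group, at every resolution. It follows that each stable target is close to a sum of functions of histograms on quadtree partitions with $O(\delta^{-2}\log d)$ cells.

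## 1 Introduction

Learning an arbitrary function of $d$ pixels takes a number of samples exponential in $d$. A common explanation for why image tasks are easier is that labels change little when the image is slightly warped [18]. It is natural to ask whether this property accounts for the difference.

Bietti, Venturi and Bruna [4] made the question statistical by modelling deformations as a set of permutations of the coordinates. They showed that averaging a kernel over this set multiplies the effective sample size by a large factor, while the rate is still determined by smoothness. They suggested that efficient learning may require further assumptions, such as locality or hierarchy. Scale separation is similarly treated as a second, independent prior in [6].

This paper keeps the permutation model, places it on a two-dimensional grid, and makes stability the only regularity assumption on the target. Our contributions are as follows.

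- We show that the sample complexity is polynomial in $d$ at every fixed accuracy above a constant multiple of the stability defect, and we determine the exponent up to a constant factor (Section 3).
- We prove a resolution-free spectral gap for small deformations, and deduce scale separation from stability (Section 4).
- We count stable functions. The upper bound compares two shifted quadtrees, and the lower bound constructs stable polynomials of degree proportional to $\log d$ (Section 5).

**Related work.** The closest work is [4]. Gains from exact group invariance are studied in high dimension in [19] and on manifolds in [23]. Efficient algorithms and partial augmentation are treated in [22, 24]. These results rely on a group of symmetries. The works [3, 18] construct particular stable representations, whereas we describe all stable functions. Rates free of the curse are obtained in [10] by assuming locality.

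Noise-stable Boolean functions are learnable because they have essentially bounded degree [15], and stability under random exchanges of coordinates is studied in [5]. Deformation-stable functions need not have bounded degree. Our spectral gap uses the Margulis–Gabber–Galil inequality [12]. Expanding generators of symmetric groups were first constructed algebraically by Kassabov [14]; ours are small geometric deformations. A different grid shuffle, whose relaxation time grows with the resolution, is analysed in [21].

## 2 Preliminaries

Throughout, $c,C>0$ and the constants in $\lesssim$ are absolute.

**Statistical learning setup.** Let $N=2^J$, $\Omega=(\mathbb Z/N\mathbb Z)^2$ and $d=N^2$. Pixels are unit squares of the torus $\mathbb T=(\mathbb R/N\mathbb Z)^2$, named by their centers. Distances in the plane use the maximum norm.

An image is an element $x\in[q]^\Omega$, with $q\ge2$. Its law $\rho$ is unknown and *exchangeable*, that is, invariant under permutations of the pixels. This includes all laws with i.i.d. pixels. We observe $n$ independent pairs $(x_i,y_i)$ with $|y_i|\le1$, and estimate $f^*(x)=\mathbb E[y\mid x]$ in the norm of $L^2(\rho)$.

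**Deformations.** For $\delta\in(0,1]$, let $\Phi_\delta$ be the set of permutations $\sigma$ of $\Omega$ for which some $\tau:\mathbb T\to\mathbb R^2$ satisfies
$$\mathrm{Lip}(\tau)\le\delta,\qquad \|\tau\|_\infty\le\delta N,\qquad |\sigma(u)-u-\tau(u)|\le2\quad(u\in\Omega).$$
The tolerance of two pixels allows for rounding. In particular, $\Phi_\delta$ contains all products of disjoint swaps of neighbouring pixels, as does the set used in [4]. Permutations act unitarily on $L^2(\rho)$, and we put
$$\Delta_\delta(f)=\max_{\sigma\in\Phi_\delta}\|\sigma f-f\|.$$
Let $n(\varepsilon)$ be the least $n$ for which some estimator satisfies $\mathbb E\|\hat f-f^*\|^2\le\varepsilon^2$ in every problem with $\Delta_\delta(f^*)\le\eta$.

**Quadtree decomposition.** For $B\subset\Omega$, let $P_B$ average over all permutations of $B$. As $B$ ranges over the dyadic squares of side at least 2, these orthogonal projections commute. For a set $\mathcal T$ of such squares, define
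$$\Pi_{\mathcal T}=\prod_{B\in\mathcal T}(I-P_B)\prod_{B\notin\mathcal T}P_B .$$
This vanishes unless $\mathcal T$ is a *tree*, meaning that it is closed under taking parents. The projections $\Pi_{\mathcal T}$ are mutually orthogonal and sum to $I$.

The maximal dyadic squares not in a tree $\mathcal T$, including single pixels, form a partition $\mathcal P(\mathcal T)$ with $3|\mathcal T|+1$ cells. The function $\Pi_{\mathcal T}f$ depends only on the histograms of pixel values in these cells.

Put $\Pi_M=\sum_{|\mathcal T|\le M}\Pi_{\mathcal T}$. Define $\Pi'_M$ in the same way from the dyadic squares shifted by $(s,s)$, where $s=\sum_{0\le 2i<J}4^i$.

## 3 Sample Complexity of Stable Targets

**A kernel estimator.** View $S=\Pi'_M\Pi_M$ as a matrix indexed by images. It does not depend on $\rho$. Let $O$ be the set of images with the same global histogram as $x$, and let $n_O$ be the number of samples in $O$. Define
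$$\hat f(x)=\frac{|O|}{n_O}\sum_{i:\,x_i\in O}y_i\,S(x,x_i),$$
with $\hat f(x)=0$ if $n_O=0$.

**Theorem 1 (Generalization with stability alone).** *If $\Delta_\delta(f^*)\le\eta$, then for every integer $M\ge1$,*
$$\mathbb E\|\hat f-f^*\|^2\le C\eta^2\max\Big\{1,\frac{J}{\delta^2M}\Big\}+\frac{e^{Cq(M+J)}}{n}.$$
*Consequently, there is an absolute constant $C_0$ such that for $C_0\eta\le\varepsilon\le1$,*
$$n(\varepsilon)\le\varepsilon^{-2}\,d^{\,Cq(1+\eta^2/\delta^2\varepsilon^2)}.$$

The hypothesis concerns a single deformation size. For example, if the Lipschitz bound $\Delta_\delta(f^*)\le L\delta$ holds at $\delta=\varepsilon/(C_0L)$, with $L\ge1$, then $d^{O(qL^2/\varepsilon^2)}$ samples suffice.

**Curse of dimensionality and optimality.** The exponent in Theorem 1 has the right order.

**Theorem 2 (Minimax lower bound).** *There is an absolute constant $c_0>0$ such that, for fixed $\delta\le c_0$ and $\varepsilon\le c_0\min(1,\eta/\delta)$, and all sufficiently large $d$,*
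$$n(\varepsilon)\ge d^{\,c\eta^2/\delta^2\varepsilon^2}.$$
*This holds already for uniform binary images and noiseless labels.*

The restriction $\varepsilon\gtrsim\eta$ is also necessary. For $\eta\le2$, every function with values $\pm\eta/2$ satisfies the hypothesis. Choosing its signs at random on uniform binary images gives risk at least $\frac{\eta^2}{4}(1-n2^{-d})$, so $n(\eta/3)\ge2^{d-1}$. The sample complexity therefore drops from exponential to polynomial at $\varepsilon\asymp\eta$.

**Comparison to [4].** The bounds of [4] concern fixed $d$ and vanishing error, under a source condition. Ours concern fixed accuracy and growing resolution, without such a condition. The transition above is consistent with a curse at vanishing error. The dimension of the grid also matters, since the spectral gap below fails on the one-dimensional grid of [4].

## 4 Spectral Gap and Scale Separation

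This section does not need a finite alphabet. It applies to every exchangeable law, including the uniform law on the sphere.

**Spectral properties of the smoothing operator.** For a square $B$ whose side is a power of two, let $\Phi_\delta(B)$ consist of the permutations of $B$ in $\Phi_\delta$ for which $\tau$ can be chosen to vanish outside the interior of $B$. Products of such permutations over disjoint squares belong to $\Phi_\delta$.

**Theorem 3 (Uniform spectral gap).** *There is a symmetric probability measure $\mu_B$ on $\Phi_\delta(B)$ such that, in every unitary representation of $\mathrm{Sym}(B)$, the operator $T_B=\mathbb E_{\mu_B}[\sigma]$ satisfies*
$$0\le T_B\le I-c\delta^2(I-P_B).$$

On the sphere, $T_\Omega$ is a smoothing operator $S_G$ in the sense of [4]. The theorem bounds all its eigenvalues on non-symmetric harmonics, uniformly in the degree and the dimension. Since $\langle f,(I-T_\Omega)f\rangle=\frac12\mathbb E\|\sigma f-f\|^2$, it has the following consequence.

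**Corollary 4 (Very stable functions see only the histogram).** *For every $f$, we have $\|f-P_\Omega f\|\le C\Delta_\delta(f)/\delta$.*

This is sharp for $\delta\ge1/N$, as shown by $f(x)=d^{-1/2}\sum_u\cos(2\pi u_1/N)x(u)$ with independent random signs.

The corollary is false on a cycle. There, for $\delta\le1/2$, counting the pixels in the image of an arc shows that $\tau$ is constant up to $O(1)$. The squared modulus of the first normalized Fourier coefficient then has $\Delta_\delta=O(1/d)$, but is far from symmetric.

**Deformations at all scales.** Applying Theorem 3 in many disjoint squares at once gives the structural result behind Theorem 1.

**Theorem 5 (Stability implies scale separation).** *For either dyadic system and every $f\in L^2(\rho)$,*
$$\sum_{\mathcal T}\min\Big\{1,\frac{\delta^2|\mathcal T|}{J}\Big\}\|\Pi_{\mathcal T}f\|^2\le C\Delta_\delta(f)^2 .$$

Thus, up to an error $C\Delta_\delta(f)$, the function $f$ is a sum of functions of histograms on quadtree partitions with $O(\delta^{-2}\log d)$ cells. Such features resemble the spatial pyramids of [17].

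## 5 Counting Stable Functions

**Upper bound.** Counting histograms bounds the rank of $\Pi_M$ by $d^{O(qM)}$, which is only quasi-polynomial when $M\asymp\log d$. However, a stable function is close to the ranges of both $\Pi_M$ and $\Pi'_M$, and these ranges overlap much less.

**Proposition 6 (Degrees of freedom).** *As matrices indexed by $[q]^\Omega$, the projections satisfy $\mathrm{Tr}(\Pi_M\Pi'_M)\le e^{Cq(M+J)}$.*

**Lower bound.** A Lipschitz deformation is nearly affine at most locations and scales. A suitably randomized pattern of order $\log d$ points therefore has a nearly invariant law. Each such law gives a stable polynomial.

**Proposition 7 (Polynomially many stable features).** *Fix $\delta\le c_0$, let $J$ be sufficiently large, and let $\rho$ be uniform on $\{\pm1\}^\Omega$. Let $k$ be the power of two in $(J/2000,J/1000]$, and put $K=2^{k/2}$ and $m=4^{\lfloor J/4\rfloor}$. There is a map $g=(g_1,\dots,g_K)$ with $\Delta_\delta(g_b)\le C\delta$ for each $b$, of the form*
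$$g=m^{-1/2}\sum_{t=1}^mY_t .$$
*The vectors $Y_t$ are independent, have identity covariance, and their coordinates are homogeneous multilinear polynomials of degree $k$.*

## 6 Discussion and Conclusion

For exchangeable images in two dimensions, stability alone gives polynomial sample complexity and forces a multiscale structure on the target. Three limitations remain. Natural images are not exchangeable, and it would be valuable to treat spatially correlated laws. We do not claim that the kernel $S$ can be evaluated in polynomial time. Finally, the constant in Theorem 3 comes from a compactness argument and is not explicit.

# Appendix

Appendix A states the known results that we use. Appendix B derives Theorems 1 and 2 from Sections 4 and 5, whose proofs are in Appendices C and D.

## A Background

**(F1) Toral shears [12].** For $g\in L^2(\mathbb R^2/\mathbb Z^2)$,
$$\mathrm{Var}(g)\lesssim\|g(a+b,b)-g(a,b)\|^2+\|g(a,a+b)-g(a,b)\|^2 .$$

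**(F2) Powers–Størmer inequality [20].** Positive trace-class operators satisfy $\|A^{1/2}-B^{1/2}\|_{HS}^2\le\|A-B\|_1$.

**(F3) Detectability lemma** (Aharonov, Arad, Landau and Vazirani, in the form of [1, Lemma 2]). Let $Q_e$ be orthogonal projections, each commuting with all but $r$ of the others. If $\|v\|=1$ and $w=\prod_e(I-Q_e)v$, in any order, then $\sum_e\|Q_ew\|^2\le r^2(1-\|w\|^2)$.

**(F4) Symmetric groups [7].** Let $V$ be an irreducible representation of $\mathrm{Sym}(B)$ whose Young diagram has $k\ge1$ boxes below the first row. By Young's rule, $V$ occurs in the functions on injective $k$-tuples, and not in those on injective $(k-1)$-tuples. The sum of all transpositions acts on $V$ by the sum of the contents of the diagram, which is at most $|B|(|B|-k-1)/2$. Hence
$$\sum_{u,u'\in B}\|(u\,u')w-w\|^2\ge k|B|\,\|w\|^2\qquad(w\in V).\tag{1}$$

**(F5) Path comparison [8].** For a square $Q$, let $\mathcal E_Q(w)=\sum\|(u\,u')w-w\|^2$, summed over neighbouring pairs in $Q$. In any unitary representation,
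$$\sum_{u,u'\in Q}\|(u\,u')w-w\|^2\lesssim|Q|^2\mathcal E_Q(w).\tag{2}$$
To see this, expand each transposition along a path with one turn. If $Q$ has side $\ell$, paths have length $O(\ell)$ and each edge lies on $O(\ell^3)$ of them.

**(F6) Hellinger chain rule [11, 13].** Write $h(P,Q)=\|\sqrt P-\sqrt Q\|_2$. For two laws of a finite sequence, with conditional laws $P_i,Q_i$ given the past,
$$h^2(P,Q)\lesssim\sum_i\mathbb E_P\,h^2(P_i,Q_i).$$

**(F7) Affine approximation [9].** For Lipschitz $\tau$ on $\mathbb T$, put
$$\beta(p,\ell)^2=\ell^{-4}\inf_{A\text{ affine}}\int_{|y-p|\le4\ell}|\tau(y)-A(y)|^2dy .$$
Then $\sum_{i}\mathbb E_p\,\beta(p,2^i)^2\lesssim\mathrm{Lip}(\tau)^2$ for uniform $p$. On the torus, take for $A$ the Taylor polynomial at $p$ of the part of $\tau$ with frequencies $|\xi|\le1/\ell$. Plancherel's theorem bounds $\mathbb E_p\beta^2$ by a constant times $\sum_\xi|\xi|^2|\hat\tau(\xi)|^2\min(\ell|\xi|,1/(\ell|\xi|))^2$, which can be summed over dyadic $\ell$.

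## B Proofs for Section 3

### B.1 Proof of Theorem 1 (generalization bound)

Theorem 5 bounds the approximation error:
$$\|Sf^*-f^*\|^2\le2\|\Pi_Mf^*-f^*\|^2+2\|\Pi'_Mf^*-f^*\|^2\lesssim\eta^2\max\{1,J/(\delta^2M)\}.$$

The matrix $S$ has one diagonal block $S_O$ for each histogram class $O$, and $\rho$ is uniform within each class. Given $n_O\ge1$, the estimate $\hat f(x)$ has mean $Sf^*(x)$. Its variance, averaged over $x\in O$, is at most $\|S_O\|_{HS}^2/n_O$.

Since $n_O$ is binomial,
$$\rho(O)\,\mathbb E[\mathbf 1_{n_O\ge1}/n_O]\le2/n,\qquad\rho(O)\,\mathbb P(n_O=0)\le1/n .$$
Also $|f^*|\le1$, and $\|S_O\|_{HS}\ge1$ because $S_O$ fixes constants. Therefore
$$\mathbb E\|\hat f-f^*\|^2\le\|Sf^*-f^*\|^2+\frac3n\sum_O\|S_O\|_{HS}^2 .$$
The last sum equals $\mathrm{Tr}(\Pi_M\Pi'_M)$, so Proposition 6 gives the first claim. For the second, take $M=\lceil2C\eta^2J/(\delta^2\varepsilon^2)\rceil$. ∎

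### B.2 Proof of Theorem 2 (lower bound)

Take $g$ from Proposition 7, and use Euclidean norms on $\mathbb R^K$. Let $r=\lfloor c_1\eta^2/(\delta^2\varepsilon^2)\rfloor$, where $c_1$ is a small absolute constant. By decreasing $c_0$, we may assume $r\ge40000$. All limits are as $d\to\infty$.

**Step 1: a stable feature map with small covariance.** Bonami's hypercontractive inequality gives $\mathbb E|Y_t|^8\le K^47^{4k}\le m^{1/2}$. Hence $\mathbb P(|Y_t|>m^{1/4})\le m^{-3/2}$. Independence gives
$$\mathrm{Var}|g|^2\lesssim m^{-1}\max_t\mathbb E|Y_t|^4+K=o(K^2).$$
Thus the event $E=\{|g|^2\ge K/2,\ \max_t|Y_t|\le m^{1/4}\}$ has probability $1-o(1)$. Moreover, $\bar g=\mathbf 1_E\,g/|g|$ differs from $g/\sqrt K$ by $o(1)$ in $L^2$.

Put $\Theta=\bar g^{\otimes r}$. For vectors of norm 0 or 1, we have $|a^{\otimes r}-b^{\otimes r}|^2\le r|a-b|^2$. Therefore
$$\mathbb E|\sigma\Theta-\Theta|^2\lesssim r\delta^2\qquad(\sigma\in\Phi_\delta).\tag{3}$$

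For a unit vector $a$, consider the independent variables $m^{-1/2}\langle a,Y_t\rangle\mathbf 1_{|Y_t|\le m^{1/4}}$. They are bounded by 1, their variances sum to at most 1, and their means sum to at most $m^{-1/4}$ in absolute value. Bernstein's inequality gives $\mathbb E\langle a,\bar g\rangle^{2r}\le C_rK^{-r}$, where $C_r$ depends only on $r$.

Let $\lambda$ be the operator norm of $\mathbb E\,\Theta\Theta^\top$. Bounding it by the Hilbert–Schmidt norm, and using $K\ge d^{1/8000}$, we get for independent $x,x'$
$$\lambda\le\big(\mathbb E\langle\bar g(x),\bar g(x')\rangle^{2r}\big)^{1/2}\le C_r\,d^{-r/16000}.$$

**Step 2: a random stable target.** Let $Z(x)=\langle\xi,\Theta(x)\rangle$, with $\xi$ standard Gaussian. For each $\sigma$, the quantity $\|\sigma Z-Z\|$ is a $2\sqrt\lambda$-Lipschitz function of $\xi$, and $\lambda\le d^{-2}$ for large $d$. By (3), Gaussian concentration and a union bound, $\Delta_\delta(Z)\lesssim\sqrt r\,\delta$ except with probability $d!\,e^{-\delta^2d^2/8}=o(1)$.

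Set $f^*=2\varepsilon\,\mathrm{clip}(Z)$, where clipping is to $[-1,1]$. For small $c_1$, we have $\Delta_\delta(f^*)\le\eta$ with probability $1-o(1)$.

**Step 3: the Bayes risk.** Let $n\le d^{r/20000}$, and reveal $Z(x_1),\dots,Z(x_n)$ to the learner. This reveals $P\xi$, for a projection $P$ of rank at most $n$. Since $\mathbb E_x|P\Theta(x)|^2\le n\lambda=o(1)$, the conditional mean and variance of $Z(x)$ at a fresh point tend in probability to 0 and 1.

A clipped standard Gaussian has variance greater than $0.3$. So the Bayes risk is at least $(1.2-o(1))\varepsilon^2$. Estimators may be assumed bounded by 1, so discarding the unstable targets changes the risk by $o(1)$. Every estimator therefore has risk above $\varepsilon^2$ on some admissible target. ∎

## C Proofs for Section 4

### C.1 A gap in the continuum

Call a vector field *admissible* if it is Lipschitz, divergence-free, and zero outside $(0,1)^2$. Its flow preserves area. Let $\mathcal G$ be the group generated by the time-one maps of admissible fields.

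**Lemma 8 (Twisted spectral gap).** *There are finitely many admissible fields, with time-one maps $\varphi_1,\dots,\varphi_p$, and a constant $c_2>0$ with the following property. For every Hilbert space $H$, every $F\in L^2([0,1]^2;H)$ of mean zero, and all unitaries $U_i$ of $H$,*
$$\max_i\|F\circ\varphi_i-U_iF\|\ge c_2\|F\| .$$

*Proof.* Otherwise there is a net of mean-zero unit vectors $F_\alpha$ such that $\inf_U\|F_\alpha\circ\varphi-UF_\alpha\|\to0$ for every generator $\varphi$, and hence for every $\varphi\in\mathcal G$. Pass to a universal subnet, so that all bounded scalar quantities converge.

We remove the unitaries by a standard device from the theory of amenable representations [2]. Let $A_\alpha$ be the positive trace-one operator with kernel $\langle F_\alpha(u),F_\alpha(u')\rangle$. It is asymptotically invariant under $\mathcal G$ in trace norm, and it annihilates constants. By (F2), the kernel $G_\alpha$ of $A_\alpha^{1/2}$ satisfies
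$$\|G_\alpha\|_2=1,\qquad\iint G_\alpha=0,\qquad\|G_\alpha\circ(\varphi\times\varphi)-G_\alpha\|_2\to0\quad(\varphi\in\mathcal G).$$
We show that $G_\alpha$ converges in $L^2$ to a constant, which is a contradiction.

**Step 1: no mass escapes to the boundary.** The two marginals of $|G_\alpha|^2$ coincide. Their setwise limit $\omega$ is a finitely additive $\mathcal G$-invariant probability measure. Let $\partial_t$ be the set of points within distance $t$ of the boundary, and let $b=\lim_{t\to0}\omega(\partial_t)$.

Consider the triangle $R=\{u_2\le\min(u_1,1-u_1)\}$. For each dyadic $\ell\le1/64$ and each $a\in\{0,\dots,7\}$, let $\theta_a$ translate $R\cap\{\ell\le u_2<2\ell\}$ upward by $(7+a)\ell$. The images are disjoint for distinct pairs $(a,\ell)$.

Each such band is covered by grid squares of side $\ell$ at distance at least $\ell$ from the boundary. To translate one square, cut off a linear stream function to the $\ell/2$-neighbourhood of the region that the square sweeps. The resulting fields have uniformly bounded Lipschitz constants, and each support meets a bounded number of others, counting all scales. They can thus be split into finitely many families with disjoint supports. The sum of each family is admissible.

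It follows that $\theta_a$ agrees with elements of $\mathcal G$ on the pieces of a finite partition, so it preserves $\omega$. Hence $8\,\omega(R\cap\partial_t)\le\omega(\partial_{16t})$ for small $t$. Summing over the four rotations of $R$ gives $8b\le4b$, so $b=0$.

**Step 2: no mass escapes to the diagonal.** Push $|G_\alpha|^2$ forward by $(u,u')\mapsto(u,u',[u-u'])$, where the last coordinate lies in the projective line $\mathbb P^1$. Take the weak limit on the closure of the image. Smooth elements of $\mathcal G$ act continuously on this closure. So the restriction of the limit to the interior diagonal is a finite measure on $(0,1)^2\times\mathbb P^1$, invariant under $(u,\theta)\mapsto(\varphi(u),D\varphi(u)\theta)$.

Given interior points $u,u'$ and $A\in SL_2(\mathbb R)$, some smooth $\varphi\in\mathcal G$ equals $y\mapsto u'+A(y-u)$ near $u$. It is obtained by composing flows of cut-off linear and quadratic stream functions. Local translations show that our measure is the product of Lebesgue measure with a finite measure on $\mathbb P^1$. The latter is $SL_2(\mathbb R)$-invariant, and therefore zero.

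**Step 3: away from the diagonal.** Let $Q,Q'$ be squares whose fourfold dilates are disjoint and interior. Identify $Q$ with a torus. Each shear in (F1) has two affine pieces. Each piece is the restriction of an element of $\mathcal G$ supported in $4Q$, which fixes $Q'$ pointwise.

Applying (F1) in each variable shows that $G_\alpha$ converges to a constant in $L^2(Q\times Q')$. The space of pairs of distinct interior points is connected, so these constants agree. Steps 1 and 2 extend the convergence from compact subsets of that space to the whole product. ∎

### C.2 Proof of Theorem 3 (uniform spectral gap)

Let $t$ be the side of $B$, and rescale the fields of Lemma 8 to $B$. Let $\Lambda$ bound their Lipschitz constants, and put $m=\lceil2\Lambda/\delta\rceil$. Their flows at times $\pm1/m$ differ from the identity by maps with Lipschitz constant at most $e^{\Lambda/m}-1\le\delta$.

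We round these maps as in [16]. The areas of overlap between pixels and their time-$1/m$ images form a doubly stochastic matrix. Choose a permutation $\sigma_i$ in its support. Then $\sigma_i^{\pm1}\in\Phi_\delta(B)$, and iteration gives
$$|\sigma_i^m(u)-\varphi_i(u)|\le2me^\Lambda\lesssim m.\tag{4}$$

Split the grid edges of $B$ into four matchings, whose transpositions generate groups $H_1,\dots,H_4$. Let $\mu_B$ choose the identity with probability $1/2$. Otherwise it chooses uniformly among $2p+4$ options: one of the $\sigma_i^{\pm1}$, or a uniform element of one of the $H_a$. Then $T_B\ge0$.

It suffices to treat a nontrivial irreducible representation $V$. Let $k$ be as in (F4), and fix a small absolute constant $\kappa>0$. If the theorem fails for a sufficiently small $c$, there is a unit vector $v\in V$ moved by at most $\kappa/m$ by each $\sigma_i$ and by the average over each $H_a$. We derive a contradiction, with implied constants independent of $\kappa$.

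**Step 1: regularization.** Apply the four averages to $v$ in succession. Each moves the current vector by $O(\kappa/m)$, and so lowers its squared norm by $O(\kappa^2/m^2)$. Use (F3) with $Q_{uu'}=(I-(u\,u'))/2$, and normalize. We obtain a unit vector $w$ with
$$\mathcal E_B(w)\lesssim\kappa^2/m^2,\qquad\|\sigma_i^mw-w\|\lesssim\kappa.\tag{5}$$
By (1) and (2), $k/|B|\lesssim\kappa^2$. In particular, $k<\kappa|B|$.

Realize $w$ as a function of $z\in B^k$ that vanishes on non-injective tuples. We call the coordinates $z_i$ *particles*. By (F4), summing $w$ over any one coordinate gives zero.

**Step 2: the particles are locally sparse.** Let $R$ be the smaller of $t$ and the power of two in $[m/\sqrt\kappa,\,2m/\sqrt\kappa)$. Let $W(u)$ be the dyadic square of side $R$ containing $u$, and put
$$a_i(z)=R^{-2}\,\#\{j\ne i:z_j\in W(z_i)\}.$$
We claim that
$$\sum_z|w(z)|^2\sum_ia_i(z)\lesssim\kappa k.\tag{6}$$

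Call a dyadic square *stopping* for $z$ if it is maximal among those with particle density at least $\kappa$. Each particle lies in exactly one stopping square. Since $B$ has density below $\kappa$, a stopping square $Q$ has density below $4\kappa$, and $|Q|\le k/\kappa$. If the stopping square of $z_i$ has side less than $R$, then $a_i(z)<\kappa$. These particles contribute at most $\kappa k$ to (6).

Now fix $Q$ of side at least $R$. Let $w_Q$ be $w$ times the indicator that $Q$ is stopping. This indicator is invariant under $\mathrm{Sym}(Q)$. Write $z^{i\to u}$ for the result of moving particle $i$ to $u$. For $z_i\in Q$, average the inequality
$$|w_Q(z)|^2\le2|w_Q(z)-w_Q(z^{i\to u})|^2+2|w_Q(z^{i\to u})|^2$$
over the empty sites $u\in Q$, of which there are at least $|Q|/2$. Multiply by $a_i(z)\le1$, and sum over $z$ and $i$.

The first term is controlled by (2). For the second, fix the moved configuration and sum over the old position $z_i\in Q$. The sum of $a_i(z)$ is at most the number $k_Q$ of particles in $Q$, which is below $4\kappa|Q|$. The contribution of $Q$ is therefore at most a constant times
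$$\frac k\kappa\,\mathcal E_Q(w_Q)+\kappa\sum_z|w_Q(z)|^2k_Q(z).$$
Stopping squares are disjoint, so $\sum_Q\mathcal E_Q(w_Q)\le\mathcal E_B(w)$, and the second terms sum to at most $\kappa k$. Together with (5), this proves (6).

**Step 3: smoothness in one particle.** Let $E_i$ average coordinate $i$ over $W(z_i)$. Then
$$\|w-E_iw\|^2=\frac1{2R^2}\sum_{z\in B^k}\sum_{u\in W(z_i)}|w(z)-w(z^{i\to u})|^2 .$$
Sum over $i$. Pairs of injective tuples differ by a transposition, and contribute $O(R^2\mathcal E_B(w))=O(\kappa)$ by (2). Pairs with exactly one injective tuple contribute the left side of (6). So some $j$ satisfies $\|w-E_jw\|^2\lesssim\kappa$.

If $R=t$, then $E_jw=0$, a contradiction. We may thus assume $m/R\le\sqrt\kappa$.

**Step 4: passage to the continuum.** View $E_jw$ as a function $F$ of coordinate $j$, with values in $\ell^2(B^{k-1})$. Extend it to the solid square as a function constant on pixels. It has mean zero, has norm $1-O(\sqrt\kappa)$, and is constant on blocks of side $R$.

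Let $\psi_i$ translate each pixel $u$ onto $\sigma_i^m(u)$, and let $U_i$ be the action of $\sigma_i^m$ on the other coordinates. By (5) and Step 3, $\|F\circ\psi_i-U_iF\|\lesssim\sqrt\kappa$.

By (4), $F(\psi_i(y))=F(\varphi_i(y))$ unless both points are within $O(m)$ of a block boundary. These strips carry a fraction $O(m/R)$ of $\|F\|^2$, and both maps preserve area. Hence $\|F\circ\varphi_i-U_iF\|\lesssim\kappa^{1/4}$ for all $i$. For small $\kappa$, this contradicts Lemma 8. ∎

### C.3 Proof of Theorem 5 (scale separation)

Let $\mathcal A$ be a family of disjoint dyadic squares. The operator $\prod_{B\in\mathcal A}T_B$ is an average of elements of $\Phi_\delta$. Operators attached to different squares commute, so Theorem 3 gives
$$\sum_{\mathcal T}\Big(1-(1-c\delta^2)^{|\mathcal A\cap\mathcal T|}\Big)\|\Pi_{\mathcal T}f\|^2\le\Big\langle f,\Big(I-\prod_{B\in\mathcal A}T_B\Big)f\Big\rangle\le\tfrac12\Delta_\delta(f)^2.\tag{7}$$
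Taking $\mathcal A=\{\Omega\}$ handles all trees with $|\mathcal T|<256J$.

For larger trees, mark each dyadic square of side at least 2 independently with probability $1/(4J)$. Let $\mathcal A$ consist of the maximal marked squares. Fix $\mathcal T$, and put $a=|\mathcal T|/(4J)\ge64$.

By Chebyshev's inequality, $\mathcal T$ has at least $3a/4$ marked squares with probability at least $3/4$. The expected number of these with a marked strict ancestor is at most $a/4$. By Markov's inequality, that number is below $a/2$ with probability at least $1/2$. Thus $|\mathcal A\cap\mathcal T|\ge a/4$ with probability at least $1/4$. Taking expectations in (7) finishes the proof. ∎

## D Proofs for Section 5

### D.1 Proof of Proposition 6 (degrees of freedom)

A depth-first encoding shows that there are at most $2^{4M+1}$ trees with at most $M$ nodes. Fix trees $\mathcal T,\mathcal T'$ in the two systems, with partitions $\mathcal P,\mathcal P'$. Put $P=\prod_{Q\in\mathcal P}P_Q$, and define $P'$ likewise. Since $\Pi_{\mathcal T}\le P$ and $\Pi'_{\mathcal T'}\le P'$, it suffices to prove
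$$\log\mathrm{Tr}(PP')\lesssim q(|\mathcal T|+|\mathcal T'|+J).\tag{8}$$

**Step 1: a bound by forests.** Identify functions of images with $(\mathbb C^q)^{\otimes\Omega}$, and let $D(a)=\binom{a+q-1}{q-1}$. For $z$ uniform on the unit sphere of $\mathbb C^q$ and any unit vector $z'$, Schur's lemma gives
$$P_Q=D(|Q|)\,\mathbb E(zz^*)^{\otimes Q},\qquad\mathbb E|\langle z,z'\rangle|^{2a}=1/D(a).$$
With an independent vector for each cell,
$$\mathrm{Tr}(PP')=\prod_{Q\in\mathcal P\sqcup\mathcal P'}D(|Q|)\cdot\mathbb E\prod_{Q\in\mathcal P,\,Q'\in\mathcal P'}|\langle z_Q,z_{Q'}\rangle|^{2|Q\cap Q'|}.$$
Let $\mathcal F$ be any forest in the bipartite graph of intersecting cells. Bound the factors outside $\mathcal F$ by 1, and integrate the leaves one at a time. This gives
$$\mathrm{Tr}(PP')\le\prod_QD(|Q|)\Big/\prod_{QQ'\in\mathcal F}D(|Q\cap Q'|).\tag{9}$$

**Step 2: connectivity at each scale.** For $1\le j\le J$, let $\Gamma_j$ have as vertices the cells of side at least $2^j$. Join cells of opposite systems when they share at least $4^j/16$ pixels. Let $b_j$ count the squares of side $2^j$ in the two trees. We claim that $\Gamma_j$ has at most $1+4b_j$ components.

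The residue of $s$ modulo $2^j$ lies in $[2^j/4,\,3\cdot2^j/4]$. So the intersection graph of all squares of side $2^j$ in the two systems is connected, has degree at most 4, and has all overlaps at least $4^j/16$. Deleting the $b_j$ tree squares leaves at most $1+4b_j$ components. Sending each remaining square to the cell containing it maps this graph onto the vertices of $\Gamma_j$ and preserves edges. This proves the claim.

**Step 3: summing over scales.** Since $\Gamma_{j+1}\subset\Gamma_j$, we can choose nested spanning forests $\mathcal F_J\subset\dots\subset\mathcal F_1=\mathcal F$. Let $v_j$ and $e_j$ count the vertices and edges of $\mathcal F_j$, so that $v_j-e_j\le1+4b_j$. Let $v_0=3|\mathcal T|+3|\mathcal T'|+2$ count all cells.

We have $D(a)/D(a')\le(a/a')^q$ for $a\ge a'\ge1$. In particular, $\gamma_j=\log(D(4^j)/D(4^{j-1}))\le q\log4$. Moreover,
$$\sum_Q\log D(|Q|)=v_0\log q+\sum_jv_j\gamma_j,\qquad\sum_{QQ'\in\mathcal F}\log D(|Q\cap Q'|)\ge\sum_je_j\gamma_j-v_0\,q\log16 .$$
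Substituting in (9) gives (8). ∎

### D.2 Proof of Proposition 7 (stable features)

A *frame* is an affine map $\gamma(z)=p+Az$, identified with its six coefficients. Maps on $\mathbb T$ are lifted to the plane when composed with frames. Fix a probability density $\pi$ supported in $[-1,1]^2$, with smooth square root. Let $\zeta$ be a random frame with independent coefficients, bounded by $10^{-4}$, whose densities have smooth square roots.

We use one perturbation bound. If $0<a\le1$ and $\theta$ has $C^1$ norm at most $\beta$ on a fixed ball containing twice the support of $\zeta$, then
$$h\big(\mathrm{law}(a\zeta+\theta(a\zeta)),\ \mathrm{law}(a\zeta)\big)\lesssim\beta/a.\tag{10}$$
Indeed, for $\beta\le ca$, the map $\mathrm{id}+\theta$ is injective with Jacobian $1+O(\beta)$. Changing variables and applying the mean value theorem to the square root of the density gives (10). For larger $\beta$ the bound is trivial.

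**Step 1: random patterns.** Take a binary tree of height $H$, with $k=2^H$ leaves. A label $b$ assigns a direction in $\{e_1,e_2\}$ to each node of height 1, so there are $K$ labels. Higher nodes have direction $e_1$. Generate frames as follows, with independent noise throughout.

- Choose an integer $j\in[J/4,J/2]$ uniformly. The root has uniform position and matrix $2^j(I+Z)$, where $Z$ is distributed as the matrix part of $\zeta$.
- A node of height $i$, with frame $\gamma$ and direction $e$, has children with frames $\gamma\circ\alpha_\pm\circ(\mathrm{id}+2^{-i/4}\zeta_\pm)$, where $\alpha_\pm(z)=\pm e+z/16$.
- A leaf with frame $\gamma$ emits the point $\gamma(z)$, where $z\sim\pi$.

Let $\nu_b$ be the law of the set of pixels containing the emitted points.

Put $\ell_i=2^j16^{i-H}$, so that $\ell_0\ge N^{1/4}k^{-4}$. Since $\sum_i2^{-i/4}$ is bounded, every matrix at height $i$ is $\ell_i(I+E)$ with $\|E\|\le10^{-2}$. The points descending from the two children of a node at position $p$ therefore lie within $\ell_i/10$ of $p\pm\ell_ie$.

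Thus the $k$ pixels are distinct. Sorting them horizontally identifies the sibling pairs in order, and the orientations of these pairs reveal $b$. The laws $\nu_b$ consequently have disjoint supports.

**Step 2: near invariance.** Fix $\sigma\in\Phi_\delta$ with displacement field $\tau$, and let $\varphi=\mathrm{id}+\tau$. Let $\psi$ translate each pixel $u$ onto $\sigma(u)$. It preserves area, and $|\psi-\varphi|\le3$.

Let $\mathrm{Aff}$ denote best affine approximation in $L^2(\pi)$. Transform each frame into $\Psi(\gamma)=\mathrm{Aff}(\varphi\circ\gamma)$, and each emitted point by $\psi$. Conditionally on $j$, we compare the transformed process with the original one using (F6). By convexity of $h^2$, each transition may be bounded conditionally on the untransformed parent frame.

For a frame of height $i$ and position $p$, write
$$\varphi\circ\gamma=\Psi(\gamma)\circ(\mathrm{id}+\theta_\gamma).$$
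The operator $\mathrm{Aff}$ fixes affine maps and is bounded on $L^2([-3,3]^2)$. Hence
$$|\theta_\gamma(0)|+\mathrm{Lip}(\theta_\gamma)\lesssim\delta,\qquad\beta_\gamma:=\|\theta_\gamma\|_{L^2([-3,3]^2)}\lesssim\beta(p,\ell_i).$$
The position $p$ is uniform and independent of $j$, and $\ell_i$ is uniform on order $J$ dyadic scales. So (F7) gives
$$\mathbb E\beta_\gamma^2\lesssim\delta^2/J.\tag{11}$$
There are three kinds of transition.

*The root.* In the coordinates $2^{-j}(p,A)$, the map $\Psi-\mathrm{id}$ is periodic in $p$, has derivative $O(\delta)$, and has matrix component $O(\delta)$. The root density does not depend on $p$. The change of variables used for (10) gives Hellinger distance $O(\delta)$.

*A child.* If its frame is $\gamma\circ\alpha$, then
$$\Psi(\gamma\circ\alpha)=\Psi(\gamma)\circ\big(\alpha+\mathrm{Aff}(\theta_\gamma\circ\alpha)\big).$$
After the substitution $y=\alpha(z)$, the last term is an integral of $\theta_\gamma(y)$ against a kernel that is smooth in $\alpha$ and supported in $[-3,3]^2$. Its $C^1$ norm in $\alpha$ is therefore $O(\beta_\gamma)$. By (10), the transformed transition is within $O(2^{i/4}\beta_\gamma)$ of the original transition started from $\Psi(\gamma)$.

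*An emission.* The bijection $\chi=\Psi(\gamma)^{-1}\circ\psi\circ\gamma$ equals $\mathrm{id}+\theta_\gamma+O(1/\ell_0)$. So $\sqrt\pi\circ\chi$ is supported in $[-3,3]^2$, and
$$\|\sqrt\pi-\sqrt\pi\circ\chi\|_2\lesssim\beta_\gamma+1/\ell_0 .$$
Since $\chi$ multiplies areas by a constant, the Hellinger distance we need is the distance from $\sqrt\pi$ to the normalization of $\sqrt\pi\circ\chi$. Normalizing at most doubles the distance above.

Sum these bounds using (F6), average over $j$ using (11), and retain only the set of pixels. This yields
$$h^2(\sigma\nu_b,\nu_b)\lesssim\delta^2+\frac{\delta^2}J\sum_{i=0}^Hk\,2^{-i}2^{i/2}+k^9N^{-1/2}\lesssim\delta^2$$
for large $J$, uniformly in $\sigma$ and $b$.

**Step 3: polynomials.** Divide $\Omega$ into $m$ equal square tiles, of side at least $N^{3/4}$. A pattern has diameter $O(N^{1/2})$, so it lies in one tile with probability $1-O(N^{-1/4})$. Let $\tilde\nu_b$ be $\nu_b$ conditioned on this event, and define
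$$g_b(x)=\sum_{A\subset\Omega}\sqrt{\tilde\nu_b(A)}\prod_{u\in A}x(u).$$
Parseval's identity gives $\|\sigma g_b-g_b\|=h(\sigma\tilde\nu_b,\tilde\nu_b)\lesssim\delta$.

Let $Y_t$ be $\sqrt m$ times the part of $g$ supported in tile $t$. These vectors depend on disjoint sets of pixels, so they are independent. By translation invariance, each tile has $\tilde\nu_b$-mass $1/m$. Since the laws $\tilde\nu_b$ have disjoint supports, each $Y_t$ has identity covariance. ∎
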